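\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}

\title{A zero--one law for the differentiability of strongly cone-paraconvex
mappings under an Opial-type condition on the cone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that a continuous strongly cone-paraconvex mapping from an open convex
subset of an Asplund space into a Banach lattice with order continuous norm is
Fr\'echet differentiable either nowhere or on a residual set. On a residual set,
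its modulus of non-differentiability equals a constant which can be computed at
any single point. The same holds for self-dual cones in Hilbert spaces and for
the positive cones of tracial noncommutative $L_p$ spaces, $1\le p<\infty$. Among
Banach lattices, the alternative characterizes order continuity. A G\^ateaux
version determines all pairs of a Banach space and an order continuous Banach
lattice for which Mazur's theorem holds for continuous convex operators.
\end{abstract}

\noindent{\bf 2020 Mathematics Subject Classification.} Primary 49J50; Secondary
46G05, 46B40, 46B42

\noindent{\bf Keywords:} generic differentiability, strongly paraconvex mappings,
convex operators, normal cones, Asplund spaces, order continuous norm

\section{Introduction}

The theorems of Mazur and Asplund give conditions under which a continuous convex
function is G\^ateaux or Fr\'echet differentiable {\em generically}, that is, on a
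residual subset of its domain. Rolewicz extended them to strongly paraconvex
functions \cite{R05,R06} and to mappings with values in $\R^n$. He asked whether
the range may be infinite-dimensional \cite[Problem 4]{R11}. Building on the work
of Valadier \cite{V}, Bednarczuk and Le\'sniewski \cite{BL1} obtained directional
derivatives when the range is weakly sequentially complete and the cone is normal.
In \cite{BL2} they proved generic differentiability theorems for separable domains
and separable reflexive ranges. Their Fr\'echet theorem requires a cone with a
bounded base.

Some restriction is necessary. The convex operator $x\mapsto|x|$ is nowhere
Fr\'echet differentiable on $\ell_2$, and nowhere G\^ateaux differentiable on
$\ell_2(\Gamma)$ for uncountable $\Gamma$. The known Fr\'echet theorems exclude
this example by assuming that the cone has a bounded base (Borwein \cite{B82}),
that the mapping is order bounded (Kirov \cite{K}, Borwein \cite{B86}), or that
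the space of bounded operators between the two spaces is separable (Vesel\'y and
Zaj\'{\i}\v{c}ek \cite{VZ}). They do not determine, for instance, which convex
operators from $\ell_2$ into $\ell_2$ are generically Fr\'echet differentiable.

Let $X$ and $Y$ be real Banach spaces, let $A\subset X$ be nonempty, open and
convex, and let $K\subset Y$ be a closed convex cone. We write $y\le z$ for
$z-y\in K$. Fix $k\in K$ and a nondecreasing function $\alpha:\R_+\to\R_+$ with
$\alpha(t)/t\to0$ as $t\to0^+$. We call $F:A\to Y$ {\em strongly
$\alpha$-$k$-paraconvex} if
\begin{equation}\label{para}
F(\lambda x_1+(1-\lambda)x_2)\le\lambda F(x_1)+(1-\lambda)F(x_2)
+\min\{\lambda,1-\lambda\}\,\alpha(\|x_1-x_2\|)\,k
\end{equation}
for all $x_1,x_2\in A$ and $\lambda\in[0,1]$. The constant $C$ of \cite{BL1} is
absorbed in $k$, and $k=0$ gives the $K$-convex mappings, or convex operators. The
mapping is {\em strongly cone-paraconvex} if \eqref{para} holds for some $\alpha$
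and $k$.

We show that, for a large class of cones, one point of differentiability is
enough. The class is defined by an Opial-type condition $(O_c)$, $c>0$. It
contains, with $c=1$, the positive cones of order continuous Banach lattices and
of tracial noncommutative $L_p$ spaces, $1\le p<\infty$, and all self-dual cones
in Hilbert spaces. Let $K$ be a normal cone satisfying $(O_c)$, let $X$ be an
Asplund space, and let $F$ be continuous and strongly cone-paraconvex. Our main
result, Theorem \ref{main}, states that
\begin{center}
{\em $F$ is generically Fr\'echet differentiable\\
if and only if it is Fr\'echet differentiable at one point.}
\end{center}
More precisely, we attach to $F$ a number $e(F)$ which can be read off near any
point. The modulus of non-differentiability of $F$ is at least $e(F)$ everywhere,
and at most $c\,e(F)$ generically. No separability or order boundedness is
assumed. To our knowledge this is new even for convex operators from $\ell_2$ into
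$\ell_2$. Theorem \ref{gateaux} is the G\^ateaux counterpart. For convex operators
into order continuous lattices it yields the exact form of Mazur's theorem on
arbitrary Banach spaces (Theorem \ref{mazur}).

Section \ref{necessity} shows that the alternative fails in every Banach lattice
whose norm is not order continuous. It also shows that, for normal cones in
reflexive spaces, $(O_c)$ is necessary for the estimate by $c\,e(F)$.

\section{Preliminary facts}

From now on $K$ is {\em normal}: for some $\gamma\ge1$, the inequalities
$0\le y\le z$ imply $\|y\|\le\gamma\|z\|$. Then $K$ is pointed, and by Krein's
theorem the cone $K^*$ of continuous positive functionals satisfies
$Y^*=K^*-K^*$. We say that $K$ has a {\em bounded base} if some $\varphi\in K^*$
satisfies $\varphi(y)\ge\|y\|$ on $K$. The closed unit ball of $X$ is denoted by
$B_X$. For $y\in Y$ put
\begin{equation}\label{d}
d(y):=\inf\{\|z\|:z\ge y\}=\max\{\varphi(y):\varphi\in K^*,\ \|\varphi\|\le1\},
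\end{equation}
where the equality follows from the Hahn--Banach theorem. The function $d$ is
sublinear, nondecreasing and $1$-Lipschitz, and $\|y\|\le\gamma d(y)$ for $y\in K$.
In a Banach lattice $d(y)=\|y^+\|$.

Let $c>0$. We say that $K$ satisfies {\em condition $(O_c)$} if
\[
\limsup_i\|y_i\|\le c\,\limsup_i d(y_i-u)
\]
for every $u\in K$ and every bounded weakly null net $(y_i)$ in $K$. This is a
one-sided, non-strict analogue of Opial's condition \cite{O}. It passes to closed
subcones, since $d$ increases when the cone is made smaller.

\begin{example}\label{cones}
A cone with a bounded base satisfies $(O_c)$ for every $c>0$, because its weakly
null nets are norm null. The following cones are normal and satisfy $(O_1)$.

(a) {\em The positive cone of a Banach lattice with order continuous norm.}
By a theorem of Dodds and Fremlin (see \cite[Section 4.1]{AB}), for $u\ge0$ and
$\varepsilon>0$ there is $\varphi\ge0$ such that
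$(|z^*|-\varphi)^+(u)\le\varepsilon$ whenever $\|z^*\|\le1$. Hence
$\|v\|\le\varphi(v)+\varepsilon$ for $0\le v\le u$. Writing
$y=(y-u)^++y\wedge u$, we obtain $\|y\|\le d(y-u)+\varphi(y)+\varepsilon$ for all
$y\ge0$.

(b) {\em A closed convex cone in a Hilbert space such that
$\langle y,z\rangle\ge0$ for $y,z\in K$}, in particular a self-dual cone. Indeed,
$\|y\|^2\le\langle y,u\rangle+\|y\|\,d(y-u)$ for $y\in K$.

(c) {\em The positive cone in the self-adjoint part of $L_p(M,\tau)$}, where
$1\le p<\infty$ and $\tau$ is a normal faithful semifinite trace (see \cite{PX}).
This covers the Schatten classes. For $p=1$ the cone has a bounded base. For $p>1$
and $y\in K$, H\"older's inequality gives
\[
\|y\|^p\le\tau(y^{p-1}u)+\|y\|^{p-1}d(y-u).
\]
Given a bounded weakly null net $(y_i)$ in $K$, put
\[
f_i(\theta):=\tau(y_i^\theta u^{p-\theta})
=\|y_i^{\theta/2}u^{(p-\theta)/2}\|_2^2,\qquad 0<\theta<p.
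\]
We need $f_i(p-1)\to0$. The functions $f_i$ are uniformly bounded, $f_i(1)\to0$,
and $f_i(\frac{\theta+\theta'}2)^2\le f_i(\theta)f_i(\theta')$ by the
Cauchy--Schwarz inequality. Thus convergence to $0$ at $\theta$ implies
convergence to $0$ at each point of $(\frac\theta2,\frac{\theta+p}2)$. By
iteration, $f_i\to0$ at each point of $(0,p)$.
\end{example}

Assume $(O_c)$. We say that $\varphi\in K^*$ {\em tests} $u\in K$ if
\begin{equation}\label{test}
\limsup_{i\to\infty}\|y_i\|\le c\,\limsup_{i\to\infty}d(y_i-Nu)
\qquad\text{for all }N\in\N
\end{equation}
whenever $(y_i)$ is a bounded sequence in $K$ with $\varphi(y_i)\to0$. Such
functionals play the role which functionals strongly exposing order intervals play
in \cite{B86}.

\begin{lemma}\label{testing}
If $K$ satisfies $(O_c)$, then every $u\in K$ is tested by some $\varphi\in K^*$.
If moreover $c<1$, then $K$ has a bounded base.
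\end{lemma}

\begin{proof}
For $m,N\in\N$ let
\[
E_{m,N}:=\{y\in K:\ c\,d(y-Nu)+\tfrac1m\le\|y\|\le m\}.
\]
By $(O_c)$, the weak closure of this set does not contain $0$. So there are
$z_1^*,\dots,z_l^*\in Y^*$ with $\sum_j|z_j^*(y)|\ge1$ on $E_{m,N}$. Write each
$z_j^*$ as a difference of two elements of $K^*$, and let $\varphi_{m,N}$ be the
sum of these $2l$ elements. Then $\varphi_{m,N}\ge1$ on $E_{m,N}$.

Put $\varphi:=\sum_{m,N}\varepsilon_{m,N}\varphi_{m,N}$, where the numbers
$\varepsilon_{m,N}>0$ make the series absolutely convergent. Let $(y_i)\subset K$
be bounded with $\varphi(y_i)\to0$. Then $y_i\notin E_{m,N}$ for large $i$. If
$m\ge\sup_i\|y_i\|$, this means that $\|y_i\|<c\,d(y_i-Nu)+1/m$. Letting
$i\to\infty$ and then $m\to\infty$ gives \eqref{test}.

If $c<1$ and $\varphi$ tests $0$, then by \eqref{test} $\varphi$ is bounded away
from zero on the unit vectors of $K$. Hence $K$ has a bounded base.
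\end{proof}

Recall that $X$ is an {\em Asplund} ({\em weak Asplund}) space if every continuous
convex function on an open convex subset of $X$ is generically Fr\'echet
(G\^ateaux) differentiable. If $F$ satisfies \eqref{para} and $\varphi\in K^*$,
then $\varphi\circ F$ is a real strongly paraconvex function. For such functions
we use the following result.

\begin{theorem}[Rolewicz \cite{R05}]\label{rolewicz}
A continuous real strongly paraconvex function on an open convex subset of an
Asplund space is generically Fr\'echet differentiable.
\end{theorem}

\section{Comparison of second difference quotients}

In this section $K$ is any closed convex normal cone, and $F:A\to Y$ is continuous
and strongly $\alpha$-$k$-paraconvex. A number $s>0$ is {\em admissible at $x$} if
$x+sB_X\subset A$. For such $s$ and $h\in B_X$ put
\[
\Delta_s(x,h):=\frac{F(x+sh)+F(x-sh)-2F(x)}{s}.
\]
We define the {\em modulus of non-differentiability} and its {\em essential part}
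by
\[
r_F(x):=\limsup_{t\to0^+}\ \sup_{h\in B_X}\|\Delta_t(x,h)\|,\qquad
e_F(x):=\inf_{s,\,u}\ \sup_{h\in B_X}d\bigl(\Delta_s(x,h)-u\bigr),
\]
where $s$ is admissible at $x$ and $u\in K$. The number $e_F(x)$ measures how far
the quotients are from having a common upper bound. It is modelled on the measure
of non-semicompactness of de Pagter and Schep \cite{dPS}. Taking $u=0$ shows that
$e_F\le r_F$.

\begin{example}\label{modulus}
Let $X=Y=\ell_2$ with the usual cone, and let $P(x)=|x|$. The quotients of $P$
satisfy $0\le\Delta_t(x,h)\le2|h|$ and $\Delta_t(x,e_n)=2(1-|x_n|/t)^+e_n$. Hence
$e_P=r_P=2$ at every point.

Now let $G(\tau,x):=\tau^+P(x)$ on $\R\times X$. This mapping vanishes for
$\tau<0$ and is nowhere Fr\'echet differentiable for $\tau>0$. Since both factors
are convex and nonnegative, for $p_j=(\tau_j,x_j)$ we have
\begin{equation}\label{product}
\begin{split}
G(\lambda p_1+(1-\lambda)p_2)\le{}&\lambda G(p_1)+(1-\lambda)G(p_2)\\
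&-\lambda(1-\lambda)(\tau_1^+-\tau_2^+)\bigl(P(x_1)-P(x_2)\bigr).
\end{split}
\end{equation}
The last term has norm at most $\lambda(1-\lambda)\|p_1-p_2\|^2$. So a norm bound
on the convexity defect does not give a zero--one law. It matters that the error
in \eqref{para} has a fixed direction $k$.
\end{example}

The first proposition compares quotients at one point. It rests on the approximate
monotonicity of difference quotients used in \cite[Section 3]{BL1}, and for convex
functions its part (iii) is classical. Put
$\omega(s):=\sup_{0<t\le s}\alpha(2t)/t$. This function is finite and
nondecreasing, and $\omega(s)\to0$ as $s\to0^+$.

\begin{proposition}\label{onepoint}
Let $x\in A$.
\begin{itemize}
\item[(i)] If $s$ is admissible at $x$, $0<t\le s$ and $h\in B_X$, then
\begin{equation}\label{mono}
0\le\Delta_t(x,h)+\omega(t)k\le\Delta_s(x,h)+3\omega(s)k.
\end{equation}
\item[(ii)] $r_F(x)<\infty$.
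\item[(iii)] $F$ is Fr\'echet differentiable at $x$ if and only if $r_F(x)=0$. It
is G\^ateaux differentiable at $x$ if and only if $\Delta_t(x,h)\to0$ as $t\to0^+$
for every $h\in B_X$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $q_t(h):=(F(x+th)-F(x))/t$, so that $\Delta_t(x,h)=q_t(h)+q_t(-h)$. Apply
\eqref{para} to $x+sh$ and $x$ with $\lambda=t/s$, and to $x\pm th$ with
$\lambda=1/2$. This gives
\[
q_t(h)\le q_s(h)+\omega(s)k,\qquad 0\le q_t(h)+q_t(-h)+\omega(t)k.
\]
These inequalities imply (i), and also
\[
0\le q_s(h)-q_t(h)+\omega(s)k\le\Delta_s(x,h)+3\omega(s)k.
\]
By normality,
\begin{equation}\label{cauchy}
\|q_s(h)-q_t(h)\|\le\gamma\|\Delta_s(x,h)\|+4\gamma\,\omega(s)\|k\|.
\end{equation}
Choose $s$ such that $F$ is bounded on $x+sB_X$. By \eqref{cauchy}, the quotients
$q_t(h)$ with $t\le s$ and $h\in B_X$ are uniformly bounded. This proves (ii).

The conditions in (iii) are clearly necessary. Suppose that $\Delta_t(x,h)\to0$
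for every $h\in B_X$. By \eqref{cauchy}, $Th:=\lim_{t\to0^+}q_t(h)$ exists for
every $h$. The mapping $T$ is odd, positively homogeneous and bounded on $B_X$. By
\eqref{para} with $\lambda=1/2$ and the closedness of $K$, we have
$T(h+h')\le Th+Th'$. Replacing $h,h'$ by $-h,-h'$ gives the opposite inequality.
So $T$ is a bounded linear operator. If $r_F(x)=0$, then \eqref{cauchy} shows that
$q_s\to T$ uniformly on $B_X$.
\end{proof}

The second proposition compares quotients at two different points. The error may
be large, but it does not depend on the direction $h$.

\begin{proposition}\label{twopoints}
Let $x_0\in A$ and let $s_0$ be admissible at $x_0$. There are open sets $V_n$,
$n\ge2$, with union $A$, and continuous mappings $v_n:V_n\to K$ with values in the
linear span of $F(A)\cup\{k\}$, such that for all $x\in V_n$, $0<s\le s_0$ and
$h\in B_X$ the number $s/n$ is admissible at $x$ and
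\begin{equation}\label{transport}
\Delta_{s/n}(x,h)\le\Delta_s(x_0,h)+\frac{v_n(x)}{s}.
\end{equation}
Consequently, the function $e_F$ is constant on $A$.
\end{proposition}

\begin{proof}
Put $\lambda:=1/n$, $z_n(x):=(x-\lambda x_0)/(1-\lambda)$ and
\[
V_n:=\{x\in A:\ z_n(x)\in A,\ \|x-x_0\|<n\}.
\]
These sets are open. They cover $A$ because $z_n(x)\to x$ as $n\to\infty$.

Let $x\in V_n$ and $z:=z_n(x)$. Then
$x\pm\lambda sh=\lambda(x_0\pm sh)+(1-\lambda)z\in A$ and
$\|x_0\pm sh-z\|\le2n+s_0$. With $M:=\alpha(2n+s_0)$, inequality \eqref{para}
gives
\begin{equation}\label{pm}
F(x\pm\lambda sh)\le\lambda F(x_0\pm sh)+(1-\lambda)F(z)+Mk.
\end{equation}
Define
\[
v_n(x):=2n\bigl[\lambda F(x_0)+(1-\lambda)F(z_n(x))-F(x)+Mk\bigr].
\]
This mapping is continuous, and $v_n(x)\in K$ by \eqref{pm} with $h=0$. To obtain
\eqref{transport}, add the two inequalities \eqref{pm}, subtract $2F(x)$ and
divide by $\lambda s$.

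For every $u\in K$, \eqref{transport} yields
\[
d\bigl(\Delta_{s_0/n}(x,h)-u-v_n(x)/s_0\bigr)\le
d\bigl(\Delta_{s_0}(x_0,h)-u\bigr).
\]
Since $s_0$ and $u$ are arbitrary, $e_F(x)\le e_F(x_0)$. The roles of $x$ and
$x_0$ can be exchanged.
\end{proof}

We denote the constant value of $e_F$ by $e(F)$. Thus
\begin{equation}\label{lower}
e(F)\le r_F(x)<\infty\qquad\text{for all }x\in A.
\end{equation}

\section{Main result}

Throughout this section $K$ is a closed convex normal cone satisfying $(O_c)$, and
$F:A\to Y$ is continuous and strongly $\alpha$-$k$-paraconvex. One lemma serves
for both kinds of differentiability.

\begin{lemma}\label{key}
Let $x_0\in A$, let $s_0$ be admissible at $x_0$, let $w\in K$, and let
$\mathcal S$ be a family of nonempty subsets of $B_X$. Let $D$ be the set of all
$x\in A$ such that, for every $S\in\mathcal S$,
\begin{equation}\label{keyineq}
\limsup_{t\to0^+}\ \sup_{h\in S}\|\Delta_t(x,h)\|\le
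c\inf_{0<s\le s_0,\ N\in\N}\ \sup_{h\in S}d\bigl(\Delta_s(x_0,h)-Nw\bigr).
\end{equation}
For $\varphi\in K^*$ let
\[
D_\varphi:=\Bigl\{x\in A:\ \lim_{t\to0^+}\sup_{h\in S}
|\varphi(\Delta_t(x,h))|=0\ \text{ for every }S\in\mathcal S\Bigr\}.
\]
Then the following statements hold.
\begin{itemize}
\item[(i)] $\bigcap_{\varphi\in K^*}D_\varphi\subset D$.
\item[(ii)] If $X$ or $Y$ is separable, then $D_\varphi\subset D$ for some
$\varphi\in K^*$.
\item[(iii)] If every $D_\varphi$ is residual in $A$, then so is $D$.
\end{itemize}
\end{lemma}

\begin{proof}
Take $V_n$ and $v_n$ from Proposition \ref{twopoints}, and put
$u_n(x):=w+k+v_n(x)$ for $x\in V_n$.

\smallskip
{\em Claim.} Let $x\in V_n$. Suppose that $a_m\in K$, $a_m\to u_n(x)$, and that for
every $m$ some $\varphi_m$ tests $a_m$ and satisfies $x\in D_{\varphi_m}$. Then
$x\in D$.

\smallskip
Fix $S\in\mathcal S$ and let $L$ be the left-hand side of \eqref{keyineq}. It is
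finite by Proposition \ref{onepoint}(ii). Choose $t_i\to0^+$ and $h_i\in S$ with
$\|\Delta_{t_i}(x,h_i)\|\to L$, and put
\[
y_i:=\Delta_{t_i}(x,h_i)+\omega(t_i)k.
\]
Then $y_i\in K$, $\|y_i\|\to L$, and $\varphi_m(y_i)\to0$ for every $m$. We apply
\eqref{test} to $a_m$ and let $m\to\infty$. Since $d$ is Lipschitz, we obtain
\begin{equation}\label{L}
L\le c\,\limsup_{i\to\infty}d\bigl(y_i-N'u_n(x)\bigr)
\qquad\text{for all }N'\in\N.
\end{equation}
Let $0<s\le s_0$ and $N\in\N$. As soon as $t_i\le s/n$, inequalities \eqref{mono}
and \eqref{transport} give
\[
y_i\le\Delta_{s/n}(x,h_i)+3\omega(s)k
\le\Delta_s(x_0,h_i)+\frac{v_n(x)}s+3\omega(s)k.
\]
For $N'\ge\max\{N,1/s,3\omega(s)\}$ it follows that
\[
y_i-N'u_n(x)\le\Delta_s(x_0,h_i)-Nw.
\]
As $d$ is nondecreasing, \eqref{L} now implies \eqref{keyineq}. The claim is
proved.

\smallskip
(i) Use the claim with $a_m=u_n(x)$, together with Lemma \ref{testing}.

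(ii) The closed linear span $Z$ of $F(A)\cup\{k,w\}$ is separable and contains
every $u_n(x)$. Take a dense sequence in $K\cap Z$ and a testing functional for
each of its terms. Let $\varphi$ be a convergent sum of positive multiples of
these functionals. Then $\varphi$ tests every term, and the claim applies with
$\varphi_m=\varphi$.

(iii) It suffices to show that $D\cap V_n$ is residual in $V_n$ for each $n$. For
$m\in\N$ choose a maximal family $\mathcal U_m$ of pairwise disjoint nonempty open
sets $U\subset V_n$ with $\operatorname{diam}u_n(U)<1/m$. Its union is dense in
$V_n$, because $u_n$ is continuous. For each $U$ choose $a_U\in u_n(U)$ and a
functional $\varphi_U$ which tests $a_U$. Put
\[
R_m:=\bigcup_{U\in\mathcal U_m}(U\cap D_{\varphi_U}).
\]
Write $U\setminus D_{\varphi_U}=\bigcup_{l\in\N}E_{U,l}$ with $E_{U,l}$ nowhere
dense. Since the sets $U$ are open and disjoint,
$\bigcup_{U\in\mathcal U_m}E_{U,l}$ is nowhere dense for each $l$. Hence $R_m$ is
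residual in $V_n$, and so is $\bigcap_mR_m$. Every point of this intersection
satisfies the hypothesis of the claim.
\end{proof}

\begin{theorem}\label{main}
Let $X$ and $Y$ be Banach spaces, and let $K\subset Y$ be a closed convex normal
cone satisfying $(O_c)$. Let $F:A\to Y$ be continuous and strongly cone-paraconvex
on a nonempty open convex set $A\subset X$. Assume that $X$ is an Asplund space
or, more generally, that $\varphi\circ F$ is generically Fr\'echet differentiable
for every $\varphi\in K^*$. Then
\begin{equation}\label{estimate}
e(F)\le r_F(x)\le c\,e(F)
\end{equation}
for all $x$ in a residual subset of $A$, and the following conditions are
equivalent.
\begin{itemize}
\item[(a)] $F$ is generically Fr\'echet differentiable on $A$.
\item[(b)] $F$ is Fr\'echet differentiable at some point of $A$.
\item[(c)] $e(F)=0$.
\end{itemize}
For the cones of Example \ref{cones}, $r_F(x)=e(F)=\min_Ar_F$ on a residual set.
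\end{theorem}

\begin{proof}
Fix $x_0\in A$ and $s_0$ admissible at $x_0$. Choose $s_j$ admissible at $x_0$ and
$w_j\in K$ such that
\[
\sup_{h\in B_X}d\bigl(\Delta_{s_j}(x_0,h)-w_j\bigr)<e(F)+1/j.
\]
By \eqref{mono} we may assume that $s_j\le s_0$, after adding a multiple of $k$ to
$w_j$. Put
\[
w:=\sum_{j=1}^\infty\frac{w_j}{2^j(1+\|w_j\|)}.
\]
Each $w_j$ is dominated by a multiple of $w$. Therefore, for $\mathcal S=\{B_X\}$,
the right-hand side of \eqref{keyineq} is at most $c\,e(F)$. Together with
\eqref{lower}, this gives \eqref{estimate} on $D$.

The set $D_\varphi$ contains all points of Fr\'echet differentiability of
$\varphi\circ F$. It is residual by assumption, or by Theorem \ref{rolewicz}. So
$D$ is residual by Lemma \ref{key}(iii).

The implication (a)$\Rightarrow$(b) follows from Baire's theorem. In view of
Proposition \ref{onepoint}(iii), (b)$\Rightarrow$(c) follows from \eqref{lower},
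and (c)$\Rightarrow$(a) follows from \eqref{estimate}. The last assertion is the
case $c=1$.
\end{proof}

The same proof locates the points of differentiability, with no Asplund-type
assumption.

\begin{corollary}\label{points}
Let $X$ be any Banach space, and suppose that $F$ is Fr\'echet differentiable at
one point. Then $F$ is Fr\'echet differentiable at $x\in A$ if and only if all
$\varphi\circ F$, $\varphi\in K^*$, are. If $X$ or $Y$ is separable, there is a
single $\varphi\in K^*$ such that $F$ and $\varphi\circ F$ have the same points of
Fr\'echet differentiability.
\end{corollary}

\begin{proof}
Here $e(F)=0$, so $r_F=0$ on the set $D$ of the preceding proof. Apply parts (i)
and (ii) of Lemma \ref{key}.
\end{proof}

In particular, let $X^*$ be separable and let $F$ be $K$-convex. By the scalar
theorems of \cite{PZ} and \cite{LP}, the set where $F$ is not Fr\'echet
differentiable is either all of $A$, or both $\sigma$-porous and $\Gamma$-null.

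\begin{remark}\label{known}
Let $X$ be an Asplund space.

(1) If $F$ has an upper bound near one point, then $e(F)=0$. So Theorem \ref{main}
contains the generic Fr\'echet differentiability of order bounded convex operators
into order continuous lattices, due to Kirov \cite{K} and Borwein \cite{B86}.

(2) If $K$ has a bounded base, we may take $c=1/2$, and \eqref{estimate} forces
$e(F)=0$. This recovers \cite[Theorem 4.1]{BL2} without separability or
reflexivity.

(3) If $F:X\to Y$ is positively homogeneous of degree $p>1$, then it is Fr\'echet
differentiable at $0$, and hence generically. For $p=1$ this fails, by Example
\ref{modulus}.
\end{remark}

We turn to G\^ateaux differentiability, where the new cases concern nonseparable
spaces.

\begin{theorem}\label{gateaux}
Let $K$ be a closed convex normal cone satisfying $(O_c)$, and let $F:A\to Y$ be
continuous and strongly cone-paraconvex. Assume that $\varphi\circ F$ is
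generically G\^ateaux differentiable for every $\varphi\in K^*$, as is the case if
$X$ is a weak Asplund space and $F$ is $K$-convex. The following conditions are
equivalent.
\begin{itemize}
\item[(a)] $F$ is generically G\^ateaux differentiable on $A$.
\item[(b)] $F$ is G\^ateaux differentiable at some point of $A$.
\item[(c)] There are $x_0\in A$ and $w\in K$ such that
\[
\liminf_{s\to0^+}\ \inf_{N\in\N}d\bigl(\Delta_s(x_0,h)-Nw\bigr)=0
\qquad\text{for every }h\in B_X.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Clearly (a) implies (b), and (b) implies (c) with $w=0$. Assume (c), and let
$\mathcal S$ consist of all one-point subsets of $B_X$. The right-hand side of
\eqref{keyineq} is then zero. By Proposition \ref{onepoint}(iii), $F$ is G\^ateaux
differentiable at each point of $D$. This set is residual by Lemma \ref{key}(iii).
\end{proof}

Recall that a band in a Banach lattice is {\em principal} if it is generated by
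one element.

\begin{theorem}\label{mazur}
Let $X$ be a Banach space and let $Y\ne\{0\}$ be a Banach lattice with order
continuous norm. The following conditions are equivalent.
\begin{itemize}
\item[(a)] Every continuous convex operator from an open convex subset of $X$ into
$Y$ is generically G\^ateaux differentiable.
\item[(b)] $X$ is a weak Asplund space, and the range of every bounded linear
operator $T:X\to Y$ lies in a principal band.
\end{itemize}
\end{theorem}

\begin{proof}
The lattice $Y$ is Dedekind complete, so every band is a projection band
\cite{AB}.

(a)$\Rightarrow$(b). The operators $f(\cdot)y$, with $f$ real, continuous and
convex and $0\ne y\ge0$, show that $X$ is weak Asplund. Given $T$, let $x$ be a
point of G\^ateaux differentiability of $F=|T(\cdot)|$. Let $Q$ be the projection
onto the band of elements disjoint from $Tx$. Then $Q\Delta_t(x,h)=2|QTh|$ for all
$t>0$, so $QT=0$. Thus $T(X)$ lies in the band generated by $Tx$.

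(b)$\Rightarrow$(a). Let $F:A\to Y$ be continuous and convex, and fix $x_0\in A$.
As $t\downarrow0$, the positive elements $\Delta_t(x_0,h)$ decrease. By order
continuity they converge in norm to some $J(h)$. This defines an even sublinear
mapping $J:X\to K$, bounded on $B_X$.

Choose a maximal disjoint family $(w_i)$ of nonzero positive elements such that
$w_i\le J(h_i)$ for some $h_i\in X$. Let $Q_i$ be the projection onto the band
generated by $w_i$. The Hahn--Banach--Kantorovich theorem \cite{AB} gives linear
operators $T_i\le J$ with $T_ih_i=J(h_i)$. Since $J$ is even, $|T_ih|\le J(h)$. So
all finite sums of the disjoint elements $|Q_iT_ih|$ are dominated by $J(h)$. By
order continuity,
\[
Th:=\sum_iQ_iT_ih
\]
converges, and it defines a bounded linear operator.

By (b), $T(X)$ lies in the band $B$ generated by some $w\ge0$. Since
$w_i\le Q_iJ(h_i)=Q_iTh_i$, every $w_i$ belongs to $B$. The component of $J(h)$
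disjoint from $B$ must vanish, for otherwise it could be added to the family
$(w_i)$. Hence $J(h)\in B$, and $\|(J(h)-Nw)^+\|\to0$ as $N\to\infty$. Finally,
\[
d\bigl(\Delta_s(x_0,h)-Nw\bigr)\le\|\Delta_s(x_0,h)-J(h)\|+\|(J(h)-Nw)^+\|.
\]
So condition (c) of Theorem \ref{gateaux} holds.
\end{proof}

For example, let $\Gamma$ be uncountable, $1<p<\infty$ and $1\le q<\infty$. For
$X=\ell_p(\Gamma)$ and $Y=\ell_q(\Gamma)$, condition (a) holds if and only if
$q<p$. Indeed, for $q<p$ every bounded operator is compact by Pitt's theorem, and
for $q\ge p$ the inclusion violates (b).

\section{Necessity of the assumptions on the cone}\label{necessity}

For lattice cones the zero--one law is equivalent to order continuity.

\begin{theorem}\label{lattice}
Let $X$ be an infinite-dimensional Asplund space and let $Y$ be a Banach lattice.
The norm of $Y$ is order continuous if and only if every continuous convex
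operator $F:X\to Y$ with a point of Fr\'echet differentiability is generically
Fr\'echet differentiable.
\end{theorem}

\begin{proof}
One implication follows from Theorem \ref{main} and Example \ref{cones}(a).
Suppose that the norm is not order continuous. Then there are $u\ge0$, $\delta>0$
and a disjoint sequence $(y_n)$ with $0\le y_n\le u$ and $\|y_n\|\ge\delta$ (see
\cite[Section 4.1]{AB}). In particular $\sum_{n\le N}y_n\le u$ for all $N$.

Write $X=\R a\oplus X_1$, where $X_1$ is a closed hyperplane. By the
Josefson--Nissenzweig theorem \cite[Chapter XII]{D}, there is a weak$^*$ null
sequence $(x_n^*)$ of unit vectors in $X_1^*$. For $\tau\in\R$ and $x\in X_1$ put
\[
F(\tau a+x):=\tau^+u+\sum_{n=1}^\infty\bigl(|x_n^*(x)|-\tau^+\bigr)^+y_n.
\]
We have $\|\sum_nb_ny_n\|\le\|u\|\sup_n|b_n|$ for $(b_n)\in c_0$. So $F$ is well
defined and Lipschitz. It is convex, being the pointwise limit of the convex
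operators
\[
\tau^+\Bigl(u-\sum_{n\le N}y_n\Bigr)+\sum_{n\le N}\max\{|x_n^*(x)|,\tau^+\}\,y_n.
\]
On the open set $\tau>\|x\|$, $F$ equals $\tau u$ and is differentiable.

Now let $\tau<0$, and choose $h_n\in B_{X_1}$ with $x_n^*(h_n)\ge1/2$. Then
\[
\Delta_t(\tau a+x,h_n)\ge\bigl(1-2|x_n^*(x)|/t\bigr)^+y_n.
\]
Letting $n\to\infty$, we see that $r_F\ge\delta$ on the open half-space $\tau<0$.
\end{proof}

In reflexive spaces, $(O_c)$ is exactly the condition under which the estimate
\eqref{estimate} holds.

\begin{theorem}\label{reflexive}
Let $K$ be a closed convex normal cone in a reflexive space $Y$, and let $c>0$. If
$K$ fails $(O_c)$, then there are a reflexive space $X$ and a Lipschitz $K$-convex
mapping $P:X\to K$ such that $\inf_Xr_P>c\,e(P)$. In particular, $P$ is nowhere
Fr\'echet differentiable.
\end{theorem}

\begin{proof}
There are $u\in K$ and positive numbers $a,b,M$ with $a>cb$ such that $0$ lies in
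the weak closure of
\[
\{y\in K:\ a\le\|y\|\le M,\ d(y-u)\le b\}.
\]
In a reflexive space, each point of the weak closure of a bounded set is the weak
limit of a sequence from that set \cite[Section 2.8]{M}. So the set above contains
a weakly null sequence $(y_n)$. Let
\[
W:=\bigl\{(\sigma_n\varphi(y_n))_n:\ \sigma\in[-1,1]^{\N},\
\varphi\in K^*,\ \|\varphi\|\le1\bigr\}.
\]
This is a bounded convex symmetric subset of $c_0$. It is compact for
coordinatewise convergence, and hence weakly compact. By the theorem of Davis,
Figiel, Johnson and Pe{\l}czy\'nski \cite{DFJP}, there are a reflexive space $R$
and a bounded injective operator $j:R\to c_0$ with $W\subset j(B_R)$. By
\eqref{d}, $(a/\gamma)e_n\in W$ for every $n$.

Put $X:=R^*$, $\xi_n(x):=x(j^{-1}e_n)$ and $h_n:=j^*e_n^*$, where $e_n^*$ are the
coordinate functionals on $c_0$. The sequence $(h_n)$ is bounded, and
$\xi_m(h_n)=\delta_{mn}$. Let $x\in X$ and $\varphi\in K^*$, $\|\varphi\|\le1$.
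With $\sigma_n:=\operatorname{sign}\xi_n(x)$ we have
\[
\sum_{n\le N}|\xi_n(x)|\varphi(y_n)
=x\Bigl(j^{-1}\sum_{n\le N}\sigma_n\varphi(y_n)e_n\Bigr)\le\|x\|.
\]
Since $Y^*=K^*-K^*$, the series
\[
P(x):=\sum_{n=1}^\infty|\xi_n(x)|\,y_n
\]
is weakly unconditionally Cauchy. As $Y$ contains no copy of $c_0$, it converges
in norm by the Bessaga--Pe{\l}czy\'nski theorem \cite[Chapter V]{D}. In
particular, $\xi_n(x)\to0$. The mapping $P:X\to K$ is even and sublinear, and
$d(P(x))\le\|x\|$ by \eqref{d}. It is Lipschitz by normality, because
$\pm(P(x)-P(x'))\le P(x-x')$.

Let $B$ be the closed convex hull of $bB_X\cup\{\pm h_n:n\in\N\}$. The continuous
convex function $h\mapsto d(P(h)-u)$ is at most $b$ on $bB_X$ and at the points
$\pm h_n$. Hence it is at most $b$ on $B$. Give $X$ the equivalent norm whose unit
ball is $B$. Since $\Delta_s(0,h)=2P(h)$, we get $e(P)\le2b$. On the other hand,
for every $x\in X$ and $t>0$,
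\[
\Delta_t(x,h_n)=2\bigl(1-|\xi_n(x)|/t\bigr)^+y_n.
\]
Therefore $r_P(x)\ge2a>2cb\ge c\,e(P)$.
\end{proof}

\begin{corollary}\label{solid}
Let $K$ be a closed convex normal cone with nonempty interior in a reflexive space
$Y$. Conditions (a) and (b) of Theorem \ref{main} are equivalent for all
continuous strongly cone-paraconvex mappings from Asplund spaces into $Y$ if and
only if $K$ has a bounded base.
\end{corollary}

\begin{proof}
A bounded base is sufficient by Remark \ref{known}(2). If there is none, then $K$
fails $(O_{1/2})$ by Lemma \ref{testing}. Take $X$ and $P$ from Theorem
\ref{reflexive}, and let $L$ be a Lipschitz constant of $P$. Since $K$ has
interior points, there is $k\in K$ with $y\le k$ whenever $\|y\|\le L$.

Consider $G(\tau,x):=\tau^+P(x)$ on the reflexive space $\R\times X$ with the
maximum norm. It satisfies \eqref{product}, and hence \eqref{para} with
$\alpha(t)=t^2$. It vanishes for $\tau<0$ and is nowhere Fr\'echet differentiable
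for $\tau>0$.
\end{proof}

\begin{remark}
Theorem \ref{reflexive} concerns the estimate \eqref{estimate}. For the
equivalence of (a) and (b) alone, we have determined the admissible cones only in
the two settings of Theorem \ref{lattice} and Corollary \ref{solid}.
\end{remark}

\end{document}
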